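# On the number of pieces of a multidimensional log-concave maximum likelihood estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logarithm of the log-concave maximum likelihood estimator, based on $n$ observations in $\mathbb R^d$, is affine on each simplex of a triangulation. A bias–variance calculation suggests that about $n^{d/(d+4)}$ simplices should be needed. We prove that this is false in every fixed dimension $d\ge2$, provided the true density is log-concave and its logarithm has a continuous, negative definite Hessian near some point. With probability tending to one, at least $n^{d/(d+4)+\kappa}$ simplices are then required when $d=2,3$, for a universal $\kappa>0$. When $d=4$, at least $n/(\log n)^C$ are required, and when $d\ge5$ a positive proportion of the observations are vertices. For $d=2,3$, polynomially many simplices are needed even for the uniform distribution on a simplex, where the risk is almost parametric. Conversely, for a sample from any log-concave density, with high probability all regular triangulations of the data have $O\{n(\log n)^{\lceil d/2\rceil}\}$ simplices. Under the curvature condition, this determines the size of the estimator up to logarithmic factors for every $d\ge4$.

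**Keywords:** Computational geometry, log-concavity, maximum likelihood estimation, persistence probability, regular triangulation, self-regularisation

## 1 Introduction

Nonparametric maximum likelihood under a shape constraint goes back to Grenander (1956), and much of its appeal is that it selects its own complexity. For a smooth, strictly decreasing density, Grenander's estimator is a histogram with about $n^{1/3}$ bins, which is the number a statistician would choose. For univariate convex regression, the number of affine pieces is essentially the degrees of freedom of the fit (Meyer and Woodroofe, 2000). The phenomenon was named *self-regularisation* by Polyanskiy and Wu (2020), who established it for univariate Gaussian mixtures and asked about the log-concave case. Han, Shen and Wu (2026) have since treated Gaussian mixtures in all dimensions. Sparsity of this kind also underlies active set algorithms for univariate log-concave densities (Dümbgen, Hüsler and Rufibach, 2007).

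Cule, Samworth and Stewart (2010) showed that the logarithm of the multidimensional log-concave maximum likelihood estimator $\hat f_n$ is a *tent function*: the least concave function lying above a pole of some height at each observation. Their algorithm triangulates the convex hull of the data so that the tent is affine on each simplex, and evaluates the objective by summing over the simplices. The least possible number $m_n$ of simplices for $\log\hat f_n$ therefore measures both the complexity of the fitted model and the length of this sum.

There are two natural benchmarks for $m_n$. A smooth log-density can be approximated on a compact set by $m$ affine pieces with squared error of order $m^{-4/d}$. Balancing this against a variance of order $m/n$ gives $m=n^{d/(d+4)}$. At the other extreme, a tent function with $n$ poles may need of order $n^{\lceil d/2\rceil}$ simplices.

In this paper we show that self-regularisation fails as soon as $d\ge2$. In Section 3, under a local curvature condition on the true log-concave density, we prove that $m_n$ exceeds $n^{d/(d+4)}$ by a power of $n$ in every such dimension. For $d\ge4$ it is at least $n$, up to logarithmic factors.

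The reasons depend on the dimension. When $d\ge5$, fitting noise at the scale of individual observations produces a fixed share of the gain in likelihood. When $d=4$, every scale contributes, and we must examine each affine piece in its own coordinates. When $d=2,3$, the obstruction is at the corners. Near a corner of a large affine piece, optimality imposes a two-parameter family of almost independent inequalities on the data, and there are too few candidate corners for all of them to hold. A large piece must therefore have polynomially many vertices.

In Section 4 we prove an upper bound of order $n$, up to logarithmic factors, for every log-concave density. It holds simultaneously for all pole heights, and so applies to every iterate of an algorithm that uses regular triangulations.

The risk of $\hat f_n$ has been studied extensively; see Kim and Samworth (2016), Kur, Dagan and Rakhlin (2019) and Feng et al. (2021). Less is known about its structure. The closest work is that of Robeva, Sturmfels and Uhler (2019), who showed that every regular subdivision of a given point set arises for some weighting of the observations. Rathke and Schnörr (2019) compute sparse approximations to $\hat f_n$, while Axelrod et al. (2019) avoid triangulations by sampling. Linear bounds are known for Delaunay triangulations of uniform samples from a ball (Dwyer, 1991) and of well-spread sets in three dimensions (Erickson, 2005). We know of no earlier result giving the growth exponent of $m_n$ for random data, or a near-linear bound that is uniform over all pole heights.

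Section 2 contains two structural results, and Section 5 describes what remains open. Appendix A lists the standard results that we use. Proofs are in Appendix B, apart from the first part of the proof of Theorem 3, which is common to all dimensions and appears in the main text.

## 2 Tent functions: cells, sections and properties

Let $X_1,\ldots,X_n$ be independent with distribution $P$ and log-concave density $f_0=e^{\phi_0}$ on $\mathbb R^d$, where $d\ge2$ is fixed and $n\ge d+1$. Write $P_n$ for the empirical distribution, $C_n$ for the convex hull of the data, and $\hat P$ for the distribution with density $\hat f_n=e^{\hat\phi}$. Lebesgue measure is $|\cdot|$. The closed ball with centre $x$ and radius $r$ is $B(x,r)$, and $B_r=B(0,r)$. Positive constants $c,C$ may change from line to line. They depend only on $d$, except in Theorem 3 and its proof, where they may also depend on $f_0$.

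A *cell* of a tent function is a maximal $d$-dimensional polytope on which it is affine. Its vertices are observations. Let $V_n$ be the number of observations that are vertices of cells of $\hat\phi$. A cell with $k$ vertices needs at least $k/(d+1)$ simplices, so $m_n$ is at least the number of cells and at least $V_n/(d+1)$.

**Proposition 1.**

(a) *If $\psi$ is continuous and concave on $C_n$, then $(P_n-\hat P)(\psi-\hat\phi)\le0$.*

(b) *If $K$ is a cell of $\hat\phi$ and $\ell$ is affine, then $\hat P(\ell_+1_K)\le P_n(\ell_+1_K)$.*

(c) *If $h$ is continuous and concave on a cell $K$ of $\hat\phi$, and vanishes off its interior, then $P_nh\le\hat Ph$.*

Part (a) is standard (Dümbgen, Samworth and Schuhmacher, 2011), and the other parts localise it to one cell.

Cells can be long and thin, so a single cell has polynomially many possible shapes. Our second result shows that the shapes of many cells can be described much more cheaply together than separately.

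Call an invertible affine map of $\mathbb R^d$ a *frame*, and regard it as a $(d+1)\times(d+1)$ matrix. Using the operator norm, define the pseudometric
$$\rho(A,A')=\log\max(\|A^{-1}A'\|,\|A'^{-1}A\|),$$
and fix a maximal $1$-separated set $\mathcal N$ of frames. Rounding matrix entries shows that a ball of radius $s$ contains at most $e^{C(1+s)}$ elements of $\mathcal N$. For a convex set $S$ with $P(S)>0$, let $A_S$ be a frame in whose coordinates $P(\cdot\mid S)$ has mean zero and identity covariance. The *label* of $S$ is an element of $\mathcal N$ nearest to $A_S$. We say that $S$ has *level* $j$ if $2^{-j-1}<P(S)\le2^{-j}$.

A *section* of a concave function $\phi:\mathbb R^d\to\mathbb R$ is a set $\{\phi\ge\ell\}$, with $\ell$ affine. When speaking of sections of a tent function, we extend it to $\mathbb R^d$ as the minimum of its affine pieces. Every cell in the interior of $C_n$ is then a section.

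**Proposition 2.**

(a) *The level $j$ sections of any one concave function have at most $C2^j$ distinct labels. All lie within distance $C(j+1)$ of $A_{\mathbb R^d}$.*

(b) *Let $1\le N\le2^{j+1}$. Consider the unordered lists of labels of $N$ level $j$ sections of a common concave function. As the function and the sections vary, the number of such lists is at most*
$$\exp\big[CN\{1+\log(2^{j+1}/N)\}\big].$$

The proof uses an overlap property analogous to those of Macbeath regions (Bárány and Larman, 1988) and of sections in the theory of the Monge–Ampère equation (Caffarelli and Gutiérrez, 1996). Indexing sections by probability, rather than by height, removes the need for any regularity of $\phi$.

## 3 Size and structure of the maximum likelihood estimator

We use the following condition.

**(A1):** $\phi_0$ is twice continuously differentiable in a neighbourhood of some point, and its Hessian at that point is negative definite.

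This holds, for instance, for every non-degenerate normal density.

**Theorem 3.** *Assume* (A1). *With probability tending to one:*

(a) *if $d\in\{2,3\}$, then $m_n\ge n^{d/(d+4)+\kappa}$, where $\kappa>0$ is universal;*

(b) *if $d=4$, then $\hat\phi$ has at least $n/(\log n)^C$ cells;*

(c) *if $d\ge5$, then $V_n\ge cn$.*

**First part of proof.** Take the point in (A1) to be the origin. Choose $r,\lambda>0$ so that, on $B_{4r}$, we have $-\lambda^{-1}I\preceq D^2\phi_0\preceq-\lambda I$ and $f_0$ varies by a factor of at most two. Put $u=\hat\phi-\phi_0$.

*(i) Uniform bounds.* There is $\gamma=\gamma(d)>0$ such that, with probability tending to one,
$$|u|\le Cn^{-2\gamma}\ \text{ and }\ \|\nabla u\|\le Cn^{-\gamma}\ \text{ on }B_{3r},\qquad \operatorname{diam}K\le Cn^{-\gamma}\ \text{ for all cells $K$ meeting }B_{2r}. \tag{3.1}$$

To see this, let $\delta=n^{-2\gamma}$. For small $\gamma$, the Hellinger bound (A.1) shows that $\{|u|>\delta\}\cap B_{4r}$ has volume $o_p(\delta^d)$. Hence every ball of radius $\delta$ in $B_{4r}$ contains a point where $|u|\le\delta$. Each point of a slightly smaller ball is a convex combination of such points within distance $C\delta$, so concavity gives $u\ge-C\delta$ there. If $x'$ is such a point within $\delta$ of $x$, then $\hat\phi(x)\le2\hat\phi(x')-\hat\phi(2x'-x)$, which gives $u(x)\le C\delta$.

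The gradient bound follows from
$$u(x+z)\le u(x)+\langle\nabla u(x),z\rangle+\|z\|^2/(2\lambda)$$
with $\|z\|=\delta^{1/2}$. The diameter bound holds because $u$ is $\lambda$-strongly convex on the part of each cell in $B_{3r}$. From now on we work on the event (3.1).

*(ii) A local likelihood inequality.* Let $\zeta$ be smooth with $1_{B_r}\le\zeta\le1_{B_{2r}}$, and put $\chi=\zeta^p$ for a fixed integer $p>\max(2,2/\gamma)$. On the interior of $C_n$, in the sense of distributions,
$$D^2(\hat\phi-\chi u)\preceq(1-\chi)D^2\hat\phi+(-\lambda\zeta^p+Cn^{-\gamma}\zeta^{p-2})I\preceq(-\lambda\chi/2+C/n)I,$$
by Young's inequality. So $\hat\phi-\chi u+w-C\|x\|^2/n$ is concave whenever $w$ is supported in $B_r$ and $\|D^2w\|\le\lambda/2$. Moreover,
$$(\hat P-P)(\chi u)=\int\chi u(e^u-1)f_0\ge c\int\chi u^2.$$
Proposition 1(a) therefore gives, simultaneously for all such $w$,
$$(P_n-\hat P)w+c\int\chi u^2\le(P_n-P)(\chi u)+O_p(1/n). \tag{3.2}$$

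*(iii) Local rates.* By (3.1), the restriction of $\hat\phi$ to $B_{3r}$ belongs to a fixed class $\mathcal U$ of uniformly bounded, uniformly Lipschitz concave functions. Its $\delta$-entropy in supremum norm is $O(\delta^{-d/2})$.

Take $w=0$ in (3.2). For $d\le3$ and $s\ge n^{-2/(d+4)}$, consider the functions $\chi(g-\phi_0)$, $g\in\mathcal U$, with $L^2$ norm at most $s$. By (A.2), the expected supremum of $|P_n-P|$ over these is at most $Cn^{-1/2}s^{1-d/4}$, and we sum the resulting tail bounds over dyadic $s$. For $d=4$, Dudley's chaining bound, stopped at $\delta=n^{-1/2}$, shows that the right side of (3.2) is $O_p(n^{-1/2}\log n)$. We obtain
$$\int_{B_r}u^2=\begin{cases}O_p(n^{-4/(d+4)}),&d=2,3,\\ O_p(n^{-1/2}\log n),&d=4.\end{cases} \tag{3.3}$$
The proof is completed in Appendix B.

The main ingredient for part (a) is the following property of the sample itself.

**Theorem 4.** *Let $d\in\{2,3\}$ and $a\in(0,1)$. There is $\kappa=\kappa(a)>0$ with the following property. Let $\Omega$ be a convex body on which $f_0$ is positive and varies by a factor of at most two. With probability tending to one, every polytope $K\subseteq\Omega$ with $|K|\ge n^{a-1}$ and at most $n^\kappa$ vertices admits an affine function $\ell$ such that*
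$$P_n(\ell_+1_K)<(1-n^{-a})P(\ell_+1_K). \tag{3.4}$$

By Proposition 1(b), no such polytope can be a cell on which $\hat f_n\ge(1-n^{-a})f_0$. The mechanism resembles the fact that the probability that a Brownian sheet stays below a small level decays faster than any power of that level (Csáki, Khoshnevisan and Shi, 2000). The additional difficulty here is that $K$ is chosen after seeing the data, and can have detail at every scale.

**Corollary 5.** *Let $d\in\{2,3\}$, and let $f_0$ be uniform on a convex body. There is a universal $\kappa>0$ such that $m_n\ge n^\kappa$ with probability tending to one.*

When the body is a polytope, the squared Hellinger risk is $1/n$ up to logarithmic factors (Feng et al., 2021). The estimator thus adapts to a log-density with a single affine piece while having polynomial size itself.

## 4 Computation of the maximum likelihood estimator

A triangulation of $C_n$ is *regular* if its simplices are the cells of a tent function. A small generic perturbation of the pole heights refines the cells of any tent function to a regular triangulation.

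**Theorem 6.** *Let $f_0$ be any log-concave density on $\mathbb R^d$. With probability at least $1-1/n$, every regular triangulation with vertices among $X_1,\ldots,X_n$ has at most $Cn(\log n)^{\lceil d/2\rceil}$ simplices, where $C$ depends only on $d$.*

On this event, the formula of Cule, Samworth and Stewart (2010) for the objective function has an almost linear number of terms, whichever pole heights and regular triangulation are used. In particular, under (A1) and for every $d\ge4$,
$$\frac n{(\log n)^C}\le m_n\le Cn(\log n)^{\lceil d/2\rceil}$$
with probability tending to one, where the constant in the lower bound is that of Theorem 3. For $d\ge5$, an active set method that returns the exact estimator must finish with a positive proportion of the poles active.

## 5 Concluding discussion

Under a local curvature condition, the multidimensional log-concave maximum likelihood estimator is much larger than a bias–variance calculation predicts, and for $d\ge4$ its size is $n$ up to logarithmic factors. Our lower bounds concern the exact maximiser. They do not rule out sparse approximations with the same rate of convergence.

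The result for $d=2,3$ is not sharp: the exponent $\kappa$ given by the proof is very small, and we have no sublinear upper bound. Questions that remain include:

1. Finding the growth exponent of $m_n$ for $d=2,3$.
2. Removing the logarithmic factors for $d\ge4$, and deciding whether $V_n/n$ converges for $d\ge5$.
3. Proving analogous results for multivariate convex regression.

## Appendix A: Glossary of results from convex geometry and empirical process theory

**Log-concave densities.** A log-concave density $p$ with mean zero and identity covariance satisfies $p(x)\le Ce^{-c\|x\|}$ everywhere, and $p\ge c$ on $B_{2c_*}$ for some $c_*=c_*(d)>0$ (Lovász and Vempala, 2007; Kim and Samworth, 2016). For $d\ge2$,
$$\mathbb E\int(\hat f_n^{1/2}-f_0^{1/2})^2\le Cn^{-2/(d+1)}\log n \tag{A.1}$$
(Kim and Samworth, 2016; Kur, Dagan and Rakhlin, 2019).

**Entropy.** The $\delta$-entropy is the logarithm of the $\delta$-covering number. For uniformly bounded, uniformly Lipschitz concave functions on a ball in $\mathbb R^d$, it is $O(\delta^{-d/2})$ in supremum norm. For compact convex subsets of a ball in $\mathbb R^k$, $k\ge2$, it is $O(\delta^{-(k-1)/2})$ in Hausdorff distance (Bronshtein, 1976). A compact convex subset of a fixed disc is within $\delta$ of an inscribed polygon with $O(\delta^{-1/2})$ vertices.

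**Combinatorial geometry.** By Helly's theorem, a family of compact convex subsets of $\mathbb R^d$ has a common point if every $d+1$ members do. A finite set in $\mathbb R^d$ has a subset of size at most $Cp^{-2}$ meeting every half-space that contains a proportion at least $p$ of the set (Haussler and Welzl, 1987). A tent function with $N$ poles has $O(N^{\lceil d/2\rceil})$ cells (McMullen, 1970).

**Empirical processes.** Let $\Xi$ be either $n(P_n-P)$, with intensity $nP$, or a centred Poisson process of finite intensity. Let $Z=\sup_g|\Xi(g)|$, over a class of functions bounded by $b$ and with norm at most $\sigma$ in $L^2$ of the intensity. If $H(s)$ is the bracketing entropy in that norm and $J\ge\int_0^\sigma\{1+H(s)\}^{1/2}ds$, then
$$\mathbb EZ\le CJ(1+bJ/\sigma^2), \tag{A.2}$$
$$\mathbb P(|Z-\mathbb EZ|>t)\le C\exp\Big(-\frac{ct^2}{\sigma^2+b\,\mathbb EZ+bt}\Big). \tag{A.3}$$
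See van der Vaart and Wellner (1996, Lemma 3.4.2) and Talagrand (1996). The Poisson versions follow by binomial approximation.

**Convex order.** If compactly supported probability measures satisfy $Q_1g\ge Q_2g$ for all continuous concave $g$, then there are $Y\sim Q_1$ and $X\sim Q_2$ with $\mathbb E(X\mid Y)=Y$ (Strassen, 1965).

**Singular integrals.** On a flat torus, the operators $\Delta^{-1}\partial_i\partial_j$ are of weak type $(1,1)$, by the Calderón–Zygmund theorem (Stein, 1970).

## Appendix B: Proofs

### B.1 Cells, sections and the upper bound

**Proof of Proposition 1.** The function $\hat\phi$ maximises $P_n\phi-\int_{C_n}e^\phi$ over concave $\phi$. Differentiating along the segment from $\hat\phi$ to $\psi$ gives (a).

The choices $\psi=0$ and $\psi=2\hat\phi$ give $P_n\hat\phi=\hat P\hat\phi$. The choice $\psi=\hat\phi+g$ gives $P_ng\le\hat Pg$ for concave $g$. So there are $Y\sim\hat P$ and $X\sim P_n$ with $\mathbb E(X\mid Y)=Y$ and $\mathbb E\hat\phi(X)=\mathbb E\hat\phi(Y)$.

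The affine function that agrees with $\hat\phi$ on a cell exceeds it on the rest of $C_n$. Equality in Jensen's inequality therefore forces $X$ to lie in the cell containing $Y$, almost surely. Hence
$$\hat P(\ell_+1_K)\le\mathbb E\{\ell_+(X)1_K(Y)\}\le P_n(\ell_+1_K),\qquad P_nh=\mathbb E\{h(X)1_K(Y)\}\le\hat Ph.\qquad\square$$

**Proof of Proposition 2.** Suppose that $S'\subseteq S$ are convex and $P(S')\ge\theta P(S)>0$. In the coordinates of $A_S$, the density of $P(\cdot\mid S')$ is at most $C\theta^{-1}e^{-c\|x\|}$. Its second moments and its one-dimensional marginal densities are thus bounded, so
$$\rho(A_S,A_{S'})\le C(\theta). \tag{B.1}$$
Call $A_S(B_{c_*})$ the *core* of $S$. The core has conditional probability at least $c$ given $S$, and so does every closed half-space that meets it.

Let $S=\{\phi\ge\ell\}$ and $S'=\{\phi\ge\ell'\}$ have level $j$, and suppose that their cores share a point $x$. We may assume that $\ell(x)\ge\ell'(x)$. Since $S\cap\{\ell\ge\ell'\}\subseteq S'$, we have $P(S\cap S')\ge c2^{-j}$. By (B.1), the two labels are within distance $C$.

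Now choose one level $j$ section for each label that occurs. Every point lies in at most $C$ of their cores, and each core has probability at least $c2^{-j}$. So there are at most $C2^j$ labels.

If $P(\phi\ge\ell)>0$, then $t\mapsto P(\phi\ge\ell-t)$ is continuous on $[0,\infty)$ and tends to one. Thus every section of level $i\ge1$ lies in a section of level $i-1$, which we call its parent. By (B.1), their labels are within distance $C$, and level zero labels are within $C$ of $A_{\mathbb R^d}$. This completes (a).

For (b), choose parents successively for the $N$ sections. At level $i$ their labels form a set of size at most $N_i=\min(N,C2^i)$. This set lies in the $C$-neighbourhood of the set at level $i-1$, so it has at most $2^{CN_{i-1}}$ possibilities given that set. Multiplicities at level $j$ contribute a factor of at most $2^N$. Finally, $\sum_{i\le j}N_i\le CN\{1+\log(2^{j+1}/N)\}$. $\square$

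**Proof of Theorem 6.** Let $j=\lceil\log_2n\rceil$. By the density bound in Appendix A, every level $j$ section with label $\tau$ is contained in
$$U_\tau=\big\{x:f_0(x)\le C2^{-j}|\det\tau|^{-1}e^{-c\|\tau^{-1}x\|}\big\},$$
and integration gives $P(U_\tau)\le C/n$. By Proposition 2(a), at most $n^C$ labels can occur at level $j$, over all concave functions. Chernoff's inequality shows that, with probability at least $1-1/n$, each corresponding $U_\tau$ contains at most $C\log n$ observations.

Take any regular triangulation. Each simplex lies in the section on which the extended tent function agrees with the corresponding affine piece. These sections have disjoint interiors, so at most $2n$ of them have probability above $2^{-j}$. Each of the others lies in a level $j$ section, and hence in one of at most $Cn$ sets $U_\tau$.

A simplex whose vertices lie in $U_\tau$ remains a cell when all poles outside $U_\tau$ are removed. Each $U_\tau$ therefore accounts for at most $C(\log n)^{\lceil d/2\rceil}$ simplices. $\square$

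### B.2 Corners in dimens two and three

**Proof of Theorem 4.** Suppose that $\beta\le f_0\le2\beta$ on $\Omega$. We replace the sample by a Poisson process of intensity $nf_0$, at the cost of a factor $Cn^{1/2}$ in probability bounds. Only points in $\Omega$ matter, so we may take the intensity to be $n\beta$ outside $\Omega$. Let $\Xi$ be the centred process.

We use large constants $\Lambda,L,W$, chosen in that order, with $L$ and $W$ integers. Define $\eta=\Lambda^{-1000W}$, and define $\theta$ by $\eta^{d\theta}=0.9$. Put
$$\kappa=a\theta/4,\qquad I=\lfloor a\log n/\{12\log(1/\eta)\}\rfloor.$$
The constants $c,C$ do not depend on $\Lambda,L,W$. Let $K$ be any polytope as in the statement.

*Step 1: a nested sequence of caps.* A *cap* is an intersection of $K$ with a closed half-space that has positive volume. Let $\nu(G)\ge1$ be the number of vertices of $K$ in a cap $G$. Call $G$ *balanced* if
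$$\nu(G')\ge0.9\,(|G'|/|G|)^\theta\,\nu(G)\quad\text{for every cap }G'\subseteq G. \tag{B.2}$$
Within any cap $G'$, choose a cap $G$ at which $\nu(G)|G|^{-\theta}$ is at most its value at $G'$ and within a factor $1/0.9$ of its infimum. Then $G$ is balanced, and $|G|/|G'|\ge\{\nu(G)/\nu(G')\}^{1/\theta}$.

Apply this to a cap of volume $n^{a-1}/2$ to obtain $G_1$. Given $G_i$, apply it to the parallel cap of volume $\eta^3|G_i|$ to obtain $G_{i+1}$. The ratios of vertex counts telescope, so
$$|G_I|\ge\tfrac12n^{a-1}\eta^{3I}n^{-\kappa/\theta}\ge\tfrac12n^{a/2-1}. \tag{B.3}$$

*Step 2: balanced caps are nearly cones.* Let $G=G_i$, and let $F$ be its base, the intersection of $K$ with its bounding hyperplane. By John's theorem, we may choose coordinates in which $B_1\subseteq G\subseteq B_d$.

Suppose that a finite set $Z\subseteq G$ meets every cap $G'\subseteq G$ with $|G'|\ge\delta^d|G|$. Then $G$ is within $2d\delta$ of $\operatorname{conv}(F\cup Z)$. Otherwise some set $x+\delta(G-x)$, with $x\in G$, lies in a closed half-space that misses this convex hull. The resulting cap misses $F$, so it lies in $G$. It also misses $Z$ and has volume at least $\delta^d|G|$, a contradiction.

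For $\delta=\eta$, each of these caps contains at least $0.81\,\nu(G)$ vertices, by (B.2). Any four have a common vertex, so by Helly's theorem $Z$ can be a single point. For general $\delta$, (B.2) and the Haussler–Welzl bound give a set $Z$ of size at most $C\delta^{-2d\theta}\le C\delta^{-1/2}$. The base has dimension at most two, so it too can be approximated within $\delta$ using $C\delta^{-1/2}$ points.

Write $x=(y,t)\in\mathbb R^{d-1}\times\mathbb R$. Let $\mathcal D$ consist of the convex bodies $D\subseteq\{y:y_1\ge0,\ \|y\|\le4\}$ that contain the origin and some unit ball. Put
$$\Gamma(D)=\{(ty,t):y\in D,\ 0\le t\le1\},\qquad R=[-5,5]^{d-1}\times[-\tfrac12,\tfrac12].$$
Let $\mathcal G$ be the class of convex bodies that are, in Hausdorff distance,

- within $C\eta$ of some $\Gamma(D)$ with $D\in\mathcal D$, and
- for each $\delta\in(0,1)$, within $\delta$ of a polytope with at most $C\delta^{-1/2}$ vertices.

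The cone found above contains $B_{1/2}$, so an affine map of bounded distortion takes it to some $\Gamma(D)$ and takes $F$ to $D\times\{1\}$. We thus obtain a frame $A_i$ such that
$$A_i^{-1}G_i\in\mathcal G,\qquad K\cap R_i=G_i\cap R_i,\qquad\text{where }R_i=A_i(R).$$
These properties survive a perturbation of the frame of size $\eta$ in its own coordinates.

In these coordinates, the parallel cap of relative volume $\eta^3$ lies within $C\eta$ of the origin. Also, $R_{i+1}$ lies in a bounded dilate of $G_{i+1}$ about one of its points. Consequently
$$R_{i+1}\subseteq A_i(B_{C\eta})\subseteq R_i,\qquad|R_{i+1}|\le\eta^2|R_i|. \tag{B.4}$$

We may choose $(A_1,\ldots,A_I)$ from a deterministic list of at most $n^C$ sequences. Indeed, rounding gives $n^C$ choices for $A_1$ when $n$ is large. Given $A_i$ and $s_i=\lceil\log(|G_i|/|G_{i+1}|)\rceil$, the next frame is within distance $Cs_i$ of $A_i$. Rounding gives $(e^{s_i}/\eta)^C\le e^{2Cs_i}$ choices for it. By (B.3), $\sum_is_i\le\log n$, and there are at most $2^{\log n}$ such sequences of positive integers.

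*Step 3: the inequalities in one cone.* Work in the coordinates of one frame, where the intensity lies between $\mu$ and $2\mu$. Fix a set $R'\subseteq R$ with $|R'|\le\eta^2|R|$. For the $LW$ pairs of integers with $1\le j\le W$ and $j<k\le j+L$, put
$$g_{jk}(y,t)=(1-\Lambda^jt-\Lambda^ky_1)_+.$$
Let $E$ be the event that some $G\in\mathcal G$ satisfies
$$\Xi(g_{jk}1_{G\cap R\setminus R'})\ge-\eta^{1/4}\mu^{1/2}\quad\text{for all }(j,k).$$
We claim that, for all sufficiently large $\mu$, uniformly in $R'$ and the intensity,
$$\mathbb P(E)\le e^{-LW/4}. \tag{B.5}$$

Let $\delta_0=W^{-3/2}$. Take a $\delta_0$-net of $\mathcal D$ of size at most $\exp(CW^{3/4})$, and fix a member $D_0$. Define
$$\Gamma_{jk}=\Gamma(D_0)\cap\{g_{jk}>0\},\qquad Z_{jk}=\Xi(g_{jk}1_{\Gamma(D_0)\setminus R'}).$$
We have $|\Gamma_{jk}|\ge c_L\Lambda^{-dj}\ge\eta^{1/100}$, where $c_L$ denotes a positive constant depending on $\Lambda$ and $L$. Since $g_{jk}\ge1/2$ on $\frac12\Gamma_{jk}$ and $R'$ is negligible, the variance of $Z_{jk}$ lies between $c\mu|\Gamma_{jk}|$ and $2\mu|\Gamma_{jk}|$.

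On $\Gamma_{jk}$, the ranges of $t$ and $y_1$ start at zero and have lengths comparable to $\Lambda^{-j}$ and $\Lambda^{-k}$. The part of a convex body on which a linear function takes values in the lowest fraction $s$ of its range has relative volume at most $1-(1-s)^d\le ds$. Hence
$$\operatorname{Corr}(Z_{jk},Z_{j'k'})\le C\frac{|\Gamma_{jk}\cap\Gamma_{j'k'}|}{(|\Gamma_{jk}||\Gamma_{j'k'}|)^{1/2}}\le C\Lambda^{-\max(|j-j'|,|k-k'|)/2}.$$
Choose $\Lambda$, independently of $L$ and $W$, so that the correlation matrix has eigenvalues in $[0.99,1.01]$. A centred normal density with this covariance is at most $(1.01/0.99)^{LW/2}$ times the density of independent $N(0,1.01)$ variables. By the multivariate central limit theorem, for large $\mu$,
$$\mathbb P\{Z_{jk}\ge-0.1(\operatorname{Var}Z_{jk})^{1/2}\text{ for all }(j,k)\}\le0.6^{LW}. \tag{B.6}$$

Now consider those $G\in\mathcal G$ whose associated $D$ is within $\delta_0$ of $D_0$. For fixed $(j,k)$, let
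$$\Delta_G=\Lambda^{dj/2}g_{jk}(1_G-1_{\Gamma(D_0)})1_{R\setminus R'}.$$
On $G\cup\Gamma(D_0)$ we have $g_{jk}\le2\cdot1_{\{t\le2\Lambda^{-j}\}}$, so $\int\Delta_G^2\le C\delta_0$.

We next bracket these functions to squared $L^2$ accuracy $C\delta$. If $\delta\ge\eta^{1/2}$, it suffices to approximate $D$ within $\delta$, because $\Lambda^{dj}\eta\le\delta$. If $\delta<\eta^{1/2}$, we use the second property of $\mathcal G$ at accuracy $\delta\Lambda^{-dj}\ge\delta^{1.01}$, and round the vertices. In both cases the entropy is at most $C\delta^{-0.6}$.

By (A.2), for large $\mu$, $\mathbb E\sup_G|\Xi(\Delta_G)|\le C\delta_0^{0.2}\mu^{1/2}$. So for large $W$ and then large $\mu$, (A.3) gives
$$\mathbb P\Big\{\Lambda^{-dj/2}\sup_G|\Xi(\Delta_G)|>0.05(\operatorname{Var}Z_{jk})^{1/2}\Big\}\le Ce^{-c_LW^{3/2}}.$$
Also $\eta^{1/4}\mu^{1/2}\le0.05(\operatorname{Var}Z_{jk})^{1/2}$. Combining these facts with (B.6),
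$$\mathbb P(E)\le e^{CW^{3/4}}\big(0.6^{LW}+CLWe^{-c_LW^{3/2}}\big),$$
which proves (B.5) for large $W$.

*Step 4: combining the cones.* Fix a sequence of frames from the list in Step 2. Put $R_{I+1}=\emptyset$ and $\mu_i=n\beta|\det A_i|$. By (B.3), $c\beta n^{a/2}\le\mu_i\le C\beta n^a$.

Let $E_i$ be the event of Step 3 in the frame $A_i$, with $R'=A_i^{-1}R_{i+1}$. Let
$$Y_i=\mu_i^{-1/2}\sup\big|\Xi(\ell\,1_{A_i(G)\cap R_i\setminus R_{i+1}})\big|,$$
where the supremum is over $G\in\mathcal G$ and affine $\ell$ with $|\ell|\le2$ on $R_i$. The pairs $(1_{E_i},Y_i)$ depend on disjoint regions, so they are independent. The second property of $\mathcal G$, with (A.2) and (A.3), gives $\mathbb Ee^{cY_i}\le C$.

Suppose that a polytope $K$ with this sequence of frames satisfies (3.4) for no $\ell$. In the frame $A_i$, the convex set $K\cap\{g_{jk}>0\}$ meets $G_i$ but not its base, and it follows that it lies in $G_i\cap R_i$. The failure of (3.4) gives
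$$\Xi(g_{jk}1_K)\ge-Cn^{-a}\mu_i=-o(\mu_i^{1/2}).$$
On $R_{i+1}$, the function $g_{jk}$ is affine and bounded by two. Splitting $R_{i+1}$ into the sets $R_{i+s}\setminus R_{i+s+1}$ and using (B.4),
$$|\Xi(g_{jk}1_{K\cap R_{i+1}})|\le\mu_i^{1/2}\sum_{s=1}^{I-i}\eta^sY_{i+s}.$$
Thus $E_i$ occurs unless $\sum_s2^{-s}Y_{i+s}>\eta^{-1/2}$. Summing over $i$, we deduce that
$$\sum_{i=1}^I(1_{E_i}+\eta^{1/2}Y_i)\ge I. \tag{B.7}$$

By (B.5) and the Cauchy–Schwarz inequality, for large $W$,
$$\mathbb E\exp\{LW(1_{E_i}+\eta^{1/2}Y_i)/8\}\le C.$$
So (B.7) has probability at most $(Ce^{-LW/8})^I\le n^{-caL/\log\Lambda}$. We choose $L$ large enough to outweigh both the $n^C$ sequences of frames and the factor from Poissonisation. $\square$

**Proof of Corollary 5.** By (A.1), we may assume that the squared Hellinger distance is at most $n^{-1/3}$. Suppose that $m_n<n^\kappa$, where $\kappa<1/12$. Some cell $K$ then has $\hat P(K)\ge n^{-\kappa}$, and hence $P(K)\ge n^{-\kappa}/2$. It has at most $(d+1)n^\kappa$ vertices.

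The average of $(e^{u/2}-1)^2$ over $K$ is at most $n^{-1/4}$, where $u=\hat\phi-\phi_0$. So $|u|\le Cn^{-1/8}$ on half of $K$. As $u$ is affine on $K$, the same bound holds on all of $K$ with a larger constant. For small $\kappa$, Proposition 1(b) now contradicts Theorem 4 with $a=1/10$. $\square$

### B.3 Completion of the proof of Theorem 3

**Part (a).** Let $K\subseteq B_r$ be a cell, and let $x_0,x_1$ be the ends of a diameter. For $x\in K$, strong convexity gives
$$u\Big(\frac{x+x_0}2\Big)+u\Big(\frac{x+x_1}2\Big)-2u\Big(\frac x2+\frac{x_0+x_1}4\Big)\ge c(\operatorname{diam}K)^2\ge c|K|^{2/d}.$$
Integrating over $x$ and applying the Cauchy–Schwarz inequality gives $\int_Ku^2\ge c|K|^{1+4/d}$. By (3.1) and (3.3), with probability tending to one, at least half of $B_r$ is covered by cells $K\subseteq B_r$ with $|K|\le n^{-d/(d+4)}\log n$.

Take $a=\min(\gamma,1/4)$, so that $\hat f_n\ge(1-n^{-a})f_0$ on $B_r$. By Theorem 4 and Proposition 1(b), each of these cells has either volume below $n^{a-1}$ or more than $n^{\kappa(a)}$ vertices. Counting simplices per unit volume,
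$$m_n\ge c\min\big\{n^{1-a},\ n^{d/(d+4)+\kappa(a)}/\log n\big\}.$$
This proves (a), since $1-a>3/7$.

**Part (b).** Here $d=4$. We first need a second-order version of the lower bound of Ajtai, Komlós and Tusnády (1984).

**Lemma 7.** *Fix a ball $Q\subset\mathbb R^4$. Suppose that $P(Q)\le1/2$ and that the density of $nP$ on $Q$ is within a fixed factor of $M$. For large $M$,*
$$\mathbb E\sup_w\,n(P_n-P)w\ge c(M\log M)^{1/2},$$
*where the supremum is over $C^2$ functions supported in $Q$ with $\|D^2w\|\le1$.*

*Proof.* Place $Q$ in a fixed flat torus. Let $\xi$ be $n(P_n-P)$ multiplied by a smooth cutoff that is supported in $Q$ and equals one on a smaller ball $Q'$. Up to a constant factor, the supremum is at least
$$T=\sup\Big\{\xi(w):\int w=0,\ \|D^2w\|\le1\text{ on the torus}\Big\}.$$
By the Hahn–Banach theorem, $\xi$ minus its average equals $\sum_{i,j}\partial_i\partial_j\sigma_{ij}$, for measures $\sigma_{ij}$ of total variation at most $CT$. Mollifying and applying the weak type inequality gives
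$$s\,|\{|\Delta^{-1}\xi|>s\}|\le CT\quad\text{for all }s>0.$$

For $x\in Q'$, the variable $\Delta^{-1}\xi(x)$ is a centred sum whose kernel has a singularity of order $\|x-X_i\|^{-2}$. Remove the ball of radius $\epsilon M^{-1/4}$ about $x$, for a small constant $\epsilon$. This ball contains an observation with probability at most $C\epsilon^4$, and contributes $O(M^{1/2})$ to the centring. The remaining summands are $O(M^{1/2})$, and their total variance is of order $M\log M$. By the central limit theorem, $|\Delta^{-1}\xi(x)|>c(M\log M)^{1/2}$ with probability at least $1/2$. Taking expectations in the weak type inequality proves the lemma. $\square$

*Step 1: test functions on a cell.* Let $K\subseteq B_r$ be a convex body with centroid $\bar x$, and use the coordinates of its label. Then $B(\bar x,2c_0)\subseteq K\subseteq B_{C_0}$ for fixed constants $c_0,C_0$. Choose a ball $Q_K$ of radius $c_0/2$ in the interior of $B(\bar x,c_0)$, from a fixed finite list.

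For $z$ in the interior of $K$, let $t_z$ be the concave function on $K$ that equals one at $z$, vanishes on $\partial K$, and is affine on segments joining $z$ to $\partial K$. Let
$$q=\min\{t_{\bar x},\ \tfrac12-\|x\|^2/(4C_0^2)\}.$$
On $B(\bar x,c_0)$, the minimum equals the quadratic. So $q+w$ is concave on $K$ whenever $w$ is supported in $Q_K$ and $\|D^2w\|\le1/(2C_0^2)$.

Now $\int t_z=|K|/5$ and $\int(x-\bar x)t_z=|K|(z-\bar x)/30$. For a small fixed $\epsilon$, we can therefore choose $z$ within $C\epsilon$ of $\bar x$ so that
$$h=(t_z+\epsilon q)+\epsilon w \tag{B.8}$$
satisfies $\int(x-\bar x)h=0$. Extend these functions by zero outside $K$, and call them *admissible*.

Return to the original coordinates. If $K$ is a cell and $h$ is admissible, then
$$\frac{\int_Ku}{|K|}-\frac{\int hu}{\int h}\ge c|K|^{1/2}. \tag{B.9}$$
Indeed, the left side is unchanged by subtracting an affine function from $u$. We may thus suppose that $u(\bar x)=0$ and $u(x)\ge\lambda\|x-\bar x\|^2/2$ on $K$. By convexity,
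$$\int t_{\bar x}u=\int_0^1\int_{\bar x+s(K-\bar x)}u\,dx\,ds\le\frac16\int_Ku.$$
Since $|h-t_{\bar x}|\le C\epsilon$, the left side of (B.9) is at least $(1/6-C\epsilon)|K|^{-1}\int_Ku\ge c|K|^{1/2}$.

*Step 2: most large cells have a useful test function.* Call a cell $K\subseteq B_r$ *large* if $nP(K)>(\log n)^A$, with $A$ to be chosen. Call a large cell *exceptional* if every admissible $h$ has $(P_n-P)h<(|K|/n)^{1/2}$.

Consider a level $j$ of a large cell, and put $M=n2^{-j}$. Then $M>(\log n)^A$, and $2^j\ge n^\gamma$ by (3.1). Let $N=\lceil2^jM^{-\alpha}\rceil$ for a small $\alpha\in(0,\gamma/2]$, so that $N\ge n^{\gamma/2}$. Fix a list of labels and inner balls that can arise from $N$ convex bodies of level $j$ in $B_r$ with disjoint interiors.

The inner balls are disjoint. Let $Z_1$ be the supremum of $n(P_n-P)\sum_{i=1}^Nw_i$, with one function $w_i$ as in Step 1 for each ball. By Lemma 7, $\mathbb EZ_1\ge cN(M\log M)^{1/2}$.

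Let $Z_2$ be the supremum of $|n(P_n-P)H|$, where $H$ is the sum of the $N$ bracketed terms in (B.8). Here we allow all choices of the points $z$ and all families of bodies, with disjoint interiors, that are consistent with the list. These functions are bounded by two and supported in a fixed set of intensity at most $CNM$.

In the coordinates of its label, each bracketed term is a Lipschitz function of $K$ and $z$, with values in supremum norm. Bronshtein's bound gives it entropy at most $C\delta^{-3/2}$. If corresponding terms in two sums are within $\delta$, then the sums are within $2\delta$, by disjointness. So the sums have entropy at most $CN\delta^{-3/2}$, and (A.2) gives $\mathbb EZ_2\le CNM^{1/2}$.

By (A.3), with probability at least $1-Ce^{-cN\log M}$,
$$\epsilon Z_1-Z_2\ge cN(M\log M)^{1/2}.$$
On this event the list cannot belong to $N$ exceptional cells, since these would force $\epsilon Z_1-Z_2\le CNM^{1/2}$.

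By Proposition 2(b), cells of a tent function give rise to at most $\exp\{CN(1+\alpha\log M)\}$ lists. Take $\alpha$ small, and sum over lists and levels. With probability tending to one, every level has fewer than its $N$ exceptional cells. On choosing $A=3/\alpha$, the exceptional cells have total volume at most
$$C\sum_j(n2^{-j})^{-\alpha}\le C(\log n)^{-3}. \tag{B.10}$$

*Step 3: conservation of mass.* Let $K$ be large and not exceptional. By Proposition 1(c), some admissible $h$ satisfies $(\hat P-P)h\ge(|K|/n)^{1/2}$. By (3.1),
$$(\hat P-P)h=f_0(\bar x)\int hu+O\Big(n^{-\gamma}\int_K|u|\Big).$$
Since $(n|K|)^{-1/2}+|K|^{1/2}\ge2n^{-1/4}$, (B.9) gives
$$\int_Ku\ge cn^{-1/4}|K|-Cn^{-\gamma}\int_K|u|. \tag{B.11}$$

Let $\chi_1\ge0$ be a non-zero smooth function supported in $B_{r/2}$. Applying (3.2) with $w=\pm c\chi_1$ gives $(\hat P-P)\chi_1=O_p(n^{-1/2}\log n)$. By (3.3), the same bound holds for $\int\chi_1f_0u$.

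Let $v$ be the total volume of the cells meeting $B_{r/2}$ that are exceptional or not large. Sum (B.11) over the other cells meeting $B_{r/2}$, with weights $(\chi_1f_0)(\bar x)$, and use the Cauchy–Schwarz inequality on the rest. With $\|u\|_2$ denoting the norm on $B_r$,
$$\int\chi_1f_0u\ge(c-Cv)n^{-1/4}-C(v^{1/2}+n^{-\gamma})\|u\|_2.$$
By (3.3), $1/v=O_p(\log n)$. In view of (B.10), with probability tending to one, the cells in $B_r$ that are not large have total volume at least $(\log n)^{-2}$. Each has volume at most $C(\log n)^A/n$, which proves (b).

**Part (c).** Let $d\ge5$. Place $cn$ disjoint cubes of side $n^{-1/d}$ in $B_r$. With probability tending to one, a fixed positive proportion contain no observation. Let $w$ be a sum of smooth negative bumps of depth $cn^{-2/d}$, one on each empty cube. Then $\|D^2w\|\le\lambda/2$ and $(P_n-\hat P)w\ge cn^{-2/d}$. By (3.2), with probability tending to one,
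$$(P_n-P)(\chi u)\ge cn^{-2/d}. \tag{B.12}$$

Fix a small $\epsilon>0$, and put $\delta=(\epsilon n)^{-2/d}$. Let $\mathcal U_\delta\subseteq\mathcal U$ be a $\delta$-net of size at most $e^{C\epsilon n}$. Chaining down to scale $\delta$, together with the bounded differences inequality, shows that with probability tending to one,
$$\max_{g\in\mathcal U_\delta}(P_n-P)\{\chi(g-\phi_0)\}\le Cn^{-1/2}\delta^{1-d/4}=C\epsilon^{1/2}\delta.$$

Suppose that $V_n\le\epsilon n$. Choose $g\in\mathcal U_\delta$ within $\delta$ of $\hat\phi$, and let $J$ index the vertices in $B_{3r}$. By (3.1), the tent function with only these poles agrees with $\hat\phi$ on $B_{2r}$. Round its heights so that they differ from $g(X_i)$ by multiples of $\epsilon^{1/2}\delta$, and call the resulting tent function $t$. Let $H$ be $\chi$ times the truncation of $t-g$ to $[-2\delta,2\delta]$. Then, uniformly,
$$\chi u=\chi(g-\phi_0)+H+O(\epsilon^{1/2}\delta).$$

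There are at most $\exp\{C\epsilon n\log(1/\epsilon)\}$ choices for $g$, $J$ and the integer multiples. For each choice, $H$ depends on the data only through $(X_i)_{i\in J}$. Condition on these observations, and apply Hoeffding's inequality to the others. With probability tending to one, simultaneously for all choices,
$$(P_n-P)H\le4\epsilon\delta+C\delta\{\epsilon\log(1/\epsilon)\}^{1/2}.$$
Thus $V_n\le\epsilon n$ implies that
$$(P_n-P)(\chi u)\le C\epsilon^{1/2-2/d}\{\log(1/\epsilon)\}^{1/2}n^{-2/d}.$$
Since $d\ge5$, this contradicts (B.12) when $\epsilon$ is small. $\square$
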